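# OPTIMAL RATES FOR REPRESENTING PARETO FRONTS BY THE CONE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how well a Pareto front can be represented by at most $N$ points after $N$ exact solves of cone-method subproblems. We consider a fixed number $p\ge3$ of objectives with values in $[0,1]$, and fronts of $(p-1)$-dimensional area at least $A$, where $0<A\le 1/4$. The error is the larger of the inverted generational distance and the greatest distance from an output point to the front. The best worst-case expected error has order $\min\{1,(NA)^{-1/(p-1)}\}$. Independent random directions attain it from a shifted apex, but not from the ideal point. For convex problems, the best order is $\min\{1,(NA)^{-1/(p-2)}+N^{-1/(p-1)}\}$, and two new adaptive algorithms attain it. Every deterministic method has worst-case error bounded away from zero, whatever $N$ is. For explicitly given linear programs with three objectives, our running time has the optimal exponents under the randomized strong exponential time hypothesis. On these programs, deterministic polynomial time is possible for area at least $1/4$ and error $1/50$ if and only if promise-BPP equals promise-P.

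*Mathematics subject classification:* 90C29, 90C60, 68Q17.

*Key words:* Cone method, Inverted generational distance, Lower bound, Random directions, Derandomization.

## 1. Introduction

A multi-objective optimization problem (MOP) is usually solved by computing finitely many points that represent its Pareto front. The cone method of Ghosh and Chakraborty [4], a relative of the Pascoletti–Serafini scalarization [13], obtains each point by moving a cone along a ray from the ideal point. Jauny, Ghosh and Upadhayay [11] draw $N$ such rays at random and solve the subproblems by an interior-point method. Their convergence analysis concerns one subproblem. Their comparisons with other algorithms concern the whole output and use the inverted generational distance (IGD). We ask how small this distance can be made if every subproblem is solved exactly and the rays are chosen in the best possible way.

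In 2000, Papadimitriou and Yannakakis [12] showed that multi-objective linear programs with a fixed number of objectives admit deterministic approximation schemes in the sense of approximate dominance. In 2024, Zhang [20] proved upper and lower bounds for the hypervolume error of randomly directed scalarizations. Neither guarantee controls the IGD, because a Pareto point can be almost dominated by a distant point.

Guarantees in terms of distance have needed more. Sayın [14] gave a procedure that attains a prescribed coverage error on polyhedral problems. Shao and Ehrgott [16] bounded the coverage error of a revised normal boundary intersection method [2] for linear problems, assuming that the nondominated faces are wide in comparison with the spacing of the rays. We assume only a lower bound $A$ on the total area of the front.

For fixed $p\ge3$ and objective values in $[0,1]$, we find the optimal dependence on both $N$ and $A$, among all methods whose output must stay close to the front (Theorem 2.1). There are three conclusions.

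- For general problems, the random directions of [11] are optimal up to a constant once their apex is shifted. Adaptive choices cannot improve the order.
- For convex problems, the exponent of $NA$ improves from $1/(p-1)$ to $1/(p-2)$, and no further.
- Randomization is necessary, even for linear problems whose fronts have area at least $1/4$.

For linear programs with three objectives, we also give conditional lower bounds that apply to every algorithm, whether or not it uses scalarization (Theorem 6.1). To our knowledge, these rates and the equivalence with derandomization are new.

Several ingredients are known. Placing the reference point below the ideal point is classical [17]. The sampling estimates follow standard nearest-neighbour arguments [7, Chapter 6], and $N^{-1/(p-1)}$ is the usual quantization rate [6]. Indistinguishable three-objective instances were used in [8] for a different notion of approximation. Sugishita and Carvalho [18] encode truth assignments in one parameter of a linear program, and geometric weights enforce piecewise linear computations in [3, 18]. We combine these devices with the iterated tent map (see [19]) so that area counts satisfying assignments.

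Section 2 defines the model and states the rates. Section 3 analyzes random directions, and Section 4 treats convex problems. Section 5 proves the matching lower bounds. Section 6 deals with explicitly given linear programs, and Section 7 concludes.

## 2. Preliminaries and Terminologies

We consider the problem of minimizing $F(x)=(f_1(x),\dots,f_p(x))^\top$ over $x\in\mathcal X$. Throughout, $p\ge3$, and $\mathcal Y=F(\mathcal X)$ is a nonempty compact subset of $[0,1]^p$. We use the following notation.

- $y\leqq z$ means $y_i\le z_i$ for all $i$. The unit vectors are $e_1,\dots,e_p$, and $e$ is their sum.
- $U=\mathcal Y+\mathbb R^p_{\geqq}$. The MOP is called *convex* if $U$ is convex. This holds when $\mathcal X$ and all $f_i$ are convex.
- The Pareto front $\mathcal Y_N$ is the set of nondominated points, that is, the minimal points of $U$. It is Borel, since $\mathcal Y\setminus\mathcal Y_N$ is a countable union of compact sets.
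- *Area* is the $(p-1)$-dimensional Hausdorff measure $\mathcal H$, and $\operatorname{vol}$ is Lebesgue measure on $\mathbb R^{p-1}$. Distances are Euclidean unless indicated otherwise.
- $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

### 2.1. The cone subproblem

For an apex $a\in\mathbb R^p$ and a nonzero direction $\beta\geqq0$, consider
$$
\mathrm{CM}(a,\beta):\qquad \text{minimize } t\quad\text{subject to}\quad F(x)\leqq a+t\beta,\quad x\in\mathcal X,\quad t\in\mathbb R .
$$
In [4, 11], the apex is the ideal point. A *call* either reports infeasibility or returns the optimal value $t^*$ and a point $z\in\mathcal Y$ with $z\leqq a+t^*\beta$. Ties are broken by minimizing $z_p,z_{p-1},\dots,z_1$ in this order, so that $z\in\mathcal Y_N$. Our upper bounds hold for any rule that returns a nondominated point.

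If neither of $y,y'$ is strictly smaller than the other in every coordinate, then
$$
\|y-y'\|_\infty\le\max_i(y_i-y'_i)-\min_i(y_i-y'_i). \tag{2.1}
$$
This applies to any two points of $\partial U$, a set that contains $\mathcal Y_N$.

Put $\pi(y)=(y_i-y_p)_{i<p}$. Each line parallel to $e$ meets $\partial U$ exactly once. Hence $\pi:\partial U\to\mathbb R^{p-1}$ has an inverse $q$, which is $2$-Lipschitz in the maximum norm by (2.1). With $P=\pi(\mathcal Y_N)\subseteq[-1,1]^{p-1}$, every Borel function $f\ge0$ therefore satisfies
$$
\int_{\mathcal Y_N}f\,d\mathcal H\le C\int_P f(q(\xi))\,d\xi . \tag{2.2}
$$
To *shoot at* $\xi$ means to call $\mathrm{CM}((\xi,0),e)$. This gives $q(\xi)$ and a nondominated point $z\leqq q(\xi)$. They coincide exactly when $\xi\in P$.

### 2.2. Performance metrics and the main result

For a front of positive area and a nonempty finite set $G\subset\mathbb R^p$, define
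$$
\mathrm{IGD}(G)=\frac1{\mathcal H(\mathcal Y_N)}\int_{\mathcal Y_N}\operatorname{dist}(y,G)\,d\mathcal H(y),
\qquad
E(G)=\max\Big\{\mathrm{IGD}(G),\ \max_{z\in G}\operatorname{dist}(z,\mathcal Y_N)\Big\}.
$$
The first quantity is the continuous form of [11, (6.3)], which averages over uniformly distributed Pareto points. A fine grid in $[0,1]^p$ has small IGD for every problem, so closeness to the front must also be required; compare [15]. If $G\subseteq\mathcal Y_N$, then $E(G)=\mathrm{IGD}(G)$.

**Definition 2.1.** An *$N$-method* makes at most $N$ calls, possibly chosen adaptively and at random, and outputs a nonempty set $G\subset\mathbb R^p$ of at most $N$ points. Let $\mathcal R(N,A)$ be the infimum, over $N$-methods, of the supremum of $\mathbb E\,E(G)$ over MOPs with $\mathcal H(\mathcal Y_N)\ge A$. Define $\mathcal R_{\rm cvx}(N,A)$ in the same way for convex MOPs.

**Theorem 2.1.** *Let $p\ge3$, $N\ge1$ and $0<A\le1/4$. Then:*

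*(i) $\mathcal R(N,A)\asymp\min\{1,(NA)^{-1/(p-1)}\}$. The lower bound holds already for $C^\infty$ objectives on a box.*

*(ii) $\mathcal R_{\rm cvx}(N,A)\asymp\min\{1,(NA)^{-1/(p-2)}+N^{-1/(p-1)}\}$. The lower bound holds already for linear programs.*

*(iii) Every deterministic $N$-method has $E(G)\ge c$ on some linear program whose front has area at least $1/4$.*

## 3. Random Directions

Following [11, (2.3)], let
$$
\hat\beta=\Big(\cos\phi_1,\ \cos\phi_2\sin\phi_1,\ \dots,\ \cos\phi_{p-1}\prod_{i<p-1}\sin\phi_i,\ \prod_{i<p}\sin\phi_i\Big). \tag{3.1}
$$
We take the angles to be independent and uniform on $[0,\pi/2]$. The next theorem gives the upper bound in Theorem 2.1(i).

**Theorem 3.1.** *Suppose that $\mathcal H(\mathcal Y_N)\ge A>0$. Let $G$ consist of the points returned by $\mathrm{CM}(-e,\hat\beta)$ for $N$ independent directions (3.1). Then*
$$\mathbb E\,E(G)\le C\min\{1,(NA)^{-1/(p-1)}\}.$$

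*Proof.* Put $u(y)=\big((1+y_i)/(1+y_p)\big)_{i<p}\in[1/2,2]^{p-1}$. Applying (2.1) to the vectors $(\log(1+y_i))_i$, we get
$$\|y-y'\|_\infty\le8\|u(y)-u(y')\|_\infty\qquad(y,y'\in\mathcal Y_N). \tag{3.2}$$
The map from the angles to $\hat u=(\hat\beta_i/\hat\beta_p)_{i<p}$ is a diffeomorphism of $(0,\pi/2)^{p-1}$ onto $(0,\infty)^{p-1}$. Thus $\hat u$ has density at least $c$ on $[1/2,2]^{p-1}$. If $\hat u=u(y)$ with $y\in\mathcal Y_N$, then the ray passes through $y$ and the call returns $y$.

Fix $0<r\le\sqrt p$. Divide $[1/2,2]^{p-1}$ into at most $Cr^{1-p}$ cubes $Q$ of side at most $r/(8\sqrt p)$, and put $v_Q=\operatorname{vol}(Q\cap u(\mathcal Y_N))$. One sample in $Q\cap u(\mathcal Y_N)$ brings every Pareto point with image in $Q$ within distance $r$ of $G$. By (3.2),
$$
\mathbb E\,\mathcal H\{y\in\mathcal Y_N:\operatorname{dist}(y,G)>r\}\le C\sum_Qv_Q\exp(-cNv_Q)\le \frac{Cr^{1-p}}N .
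$$
Consequently,
$$\mathbb E\,\mathrm{IGD}(G)\le\int_0^{\sqrt p}\min\Big\{1,\frac{Cr^{1-p}}{NA}\Big\}\,dr .$$
Since $p\ge3$, splitting the integral at $(NA)^{-1/(p-1)}$ gives the result. □

The shift of the apex cannot be omitted.

**Proposition 3.1.** *For every $N$, there is a linear program with front area at least $c$ on which $N$ independent directions (3.1) from the ideal point give $\mathbb E\,\mathrm{IGD}(G)\ge c$.*

*Proof.* Let $\mathcal Y=\operatorname{conv}\{e_1,\dots,e_p,\eta e\}$ with $0<\eta<1/p$. Its ideal point is $0$. The simplex $T=\operatorname{conv}\{\eta e,e_1,\dots,e_{p-1}\}$ minimizes
$$y_1+\dots+y_{p-1}+(\eta^{-1}-p+1)y_p$$
over $\mathcal Y$. All weights are positive, so $T\subseteq\mathcal Y_N$. As $\eta\to0$, the area of $T$ tends to $1/(p-1)!$, while $\mathcal H(\mathcal Y_N)\le C$ by (2.2).

If $\min_i\hat\beta_i\ge\sqrt\eta$, then $t=\sqrt\eta$ is feasible, and the returned point has norm at most $\sqrt\eta$. With probability tending to one, this happens for all $N$ directions. In that event $\mathrm{IGD}(G)\ge c\int_T(\|y\|-\sqrt\eta)\,d\mathcal H$. The integral has a positive limit that depends only on $p$. □

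## 4. Faster Algorithms for Convex Problems

In this section $U$ is convex. We prove the following result.

**Theorem 4.1.** *Let $0<\epsilon,A\le1$. There is a randomized method that makes at most*
$$C\big(A^{-1}\epsilon^{-(p-2)}+\epsilon^{-(p-1)}\big)$$
*calls, outputs only points returned by these calls, and has $\mathbb E\,\mathrm{IGD}(G)\le\epsilon$ on every convex MOP with front area at least $A$.*

The upper bound in Theorem 2.1(ii) follows by taking $\epsilon$ to be a large constant multiple of $(NA)^{-1/(p-2)}+N^{-1/(p-1)}$. If this number exceeds one, a single call suffices.

### 4.1. Testing a whole line

Call $y\in\partial U$ *$i$-slack* if $y-\tau e_i\in U$ for some $\tau>0$. A point of $\partial U$ belongs to $\mathcal Y_N$ exactly when it is not $i$-slack for any $i$.

At every $y\in\partial U$ there is a supporting vector $g\ne0$, so that $g^\top(z-y)\ge0$ for all $z\in U$. Necessarily $g\geqq0$, and $g_i=0$ if $y$ is $i$-slack. Put $v_i=\pi(e_i)$.

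**Lemma 4.1.** *Let $\ell\subset\mathbb R^{p-1}$ be a line with direction $v_i$. Two calls determine a point $\xi_\ell\in\ell$ such that $q(\xi_\ell+\tau v_i)$ is $i$-slack if and only if $\tau>0$.*

*Proof.* Choose $a$ with $\pi(a)\in\ell$ and $a_i\ge1+\max_{j\ne i}a_j$. Since $\mathcal Y\subseteq[0,1]^p$, the $i$-th inequality of $\mathrm{CM}(a,e)$ follows from the others. Its value $t^*$ is therefore the least $t$ for which some $y\in U$ satisfies $y_j\le a_j+t$ for all $j\ne i$.

The call $\mathrm{CM}(a+t^*e,e_i)$ gives the lowest point $w$ of $U$ on the line $a+t^*e+\mathbb Re_i$. Set $\xi_\ell=\pi(w)$. By the minimality of $t^*$, the points $w+\tau e_i$ with $\tau>0$ lie on $\partial U$, and they are $i$-slack.

Conversely, suppose that $y=q(\xi_\ell+\tau v_i)=w+\tau e_i+te$ is $i$-slack. Minimality of $t^*$ gives $t\ge0$. A supporting vector at $y$ gives $0\le g^\top(w-y)=-t\,g^\top e$. Thus $t=0$, and the choice of $w$ forces $\tau>0$. □

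### 4.2. Four or more objectives

A grid with $k^{p-1}$ points lies on only $O(k^{p-2})$ lines of each direction $v_i$. Lemma 4.1 therefore identifies all its points in $P$ without shooting at them.

**Algorithm 4.1** ($p\ge4$, with an integer parameter $J\ge0$)

Initialize $G$ with the point returned by shooting at $0$. For $j=0,\dots,J$, do the following.

1. Divide $[-1,1]^{p-1}$ into $2^{j(p-1)}$ equal cubes.
2. Draw $M_j=\lceil3^{J-j}/A\rceil$ independent grids. Each consists of a uniform point of one cube and its translates in all the other cubes.
3. For every $i$, apply Lemma 4.1 to all lines of direction $v_i$ that meet one of these grids. This decides which grid points lie in $P$.
4. In each cube that contains a grid point in $P$, shoot at one such point and add the answer to $G$.

*Proof of Theorem 4.1 for $p\ge4$.* Index a grid by $\{0,\dots,2^j-1\}^{p-1}$. The $v_i$ are the coordinate vectors and $(-1,\dots,-1)$. Hence every line in Step 3 contains a grid point with a zero index, and there are at most $(p-1)2^{j(p-2)}$ lines per grid and direction. Since $2^{p-2}\ge4$, the number of calls is at most
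$$
C\sum_{j=0}^J\big(M_j2^{j(p-2)}+2^{j(p-1)}\big)\le C\big(A^{-1}2^{J(p-2)}+2^{J(p-1)}\big).
$$

Let $B_j$ be the part of $P$ in the cubes that receive no shot at level $j$. A cube in which $P$ has density $\theta$ receives none with probability $(1-\theta)^{M_j}$. As $\theta(1-\theta)^{M_j}\le1/M_j$, we have $\mathbb E\operatorname{vol}(B_j)\le2^{p-1}/M_j$.

For $\xi\in P$, consider the first level, if any, at which $\xi\in B_j$. The shot at the preceding level, or the initial point if $j=0$, shows that
$$
\operatorname{dist}(q(\xi),G)\le C\Big(2^{-J}+\sum_{j=0}^J2^{-j}\mathbf 1_{B_j}(\xi)\Big).
$$
If there is no such level, the shot at level $J$ gives the same bound. By (2.2),
$$
\mathbb E\,\mathrm{IGD}(G)\le C2^{-J}+\frac CA\sum_{j=0}^J\frac{2^{-j}}{M_j}\le C2^{-J}\Big(1+\sum_{j=0}^J(2/3)^{J-j}\Big)\le C2^{-J}.
$$
Take the least $J$ for which the last expression is at most $\epsilon$. □

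### 4.3. Three objectives

For $p=3$, the sum over levels would lose logarithmic factors. We avoid them by showing that the three slackness tests may be passed at three different nearby points.

**Lemma 4.2.** *Let $p=3$ and $y\in\mathcal Y_N$. For $i=1,2,3$, suppose that $y^i\in\partial U$ is not $i$-slack, that $\|y^i-y\|_\infty\le r$, and that $z^i\in\mathcal Y$ satisfies $z^i\leqq y^i$. Then $\|z^i-y\|_\infty\le3r$ for some $i$.*

*Proof.* Otherwise there are $D>2r$ and indices $j(i)\ne i$ with $y^i-De_{j(i)}\in U$ for all $i$. These indices cannot all be equal. Thus there are $w,w'\in\{y^1,y^2,y^3\}$ and $j\ne k$ such that
$$w-De_j\in U,\qquad w'-De_k\in U.$$
Let $l$ be the third index. By symmetry, assume $w'_l\le w_l$. A supporting vector $g$ at $w$ has $g_j=0$, so
$$
0\le g_k(w'_k-w_k-D)+g_l(w'_l-w_l).
$$
The first bracket is negative and the second is nonpositive. Hence $g_k=0$, and $w_l$ is the minimum of the $l$-th coordinate over $U$.

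The midpoint of $w-De_j$ and $w'-De_k$ belongs to $U$. Its $l$-th coordinate is at most $y_l$. Its other coordinates are at most $y_j+r-D/2$ and $y_k+r-D/2$. It therefore dominates $y$, a contradiction. □

For each $i$, let $j<l$ be the other two indices, and use the coordinates $\alpha=y_j-y_l$ and $\omega=y_i-y_l$ on $\partial U$. They are obtained from $\pi(y)$ by an area-preserving linear map. By Lemma 4.1, two calls give a number $H_i(\alpha)$ such that the point with coordinates $(\alpha,\omega)$ is $i$-slack exactly when $\omega>H_i(\alpha)$.

**Algorithm 4.2** ($p=3$, with positive integer parameters $M$ and $k$)

Start with $G=\emptyset$. For $i=1,2,3$, do the following.

1. Draw $\alpha_1,\dots,\alpha_M$ independently and uniformly from $[-1,1]$, and compute all $H_i(\alpha_m)$.
2. Divide $[-1,1]$ into $k$ equal intervals. In each interval that contains a sample, retain one with the largest value of $H_i$.
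3. For each retained $\alpha$, shoot at the points with coordinates $(\alpha,\omega)$, where $\omega=-1,-1+2/k,\dots,1$. Add the answers to $G$.

*Proof of Theorem 4.1 for $p=3$.* The algorithm makes at most $6M+3k(k+1)$ calls.

Fix $i$, and let $S_\omega\subseteq[-1,1]$ be the set of $\alpha$ for which $(\alpha,\omega)$ represents a Pareto point. For $y\in\mathcal Y_N$ with coordinates $(\alpha,\omega)$, let $\rho_i(y)$ be the distance from $\alpha$ to the nearest sample in $S_\omega$. Put $\rho_i(y)=2$ if there is none.

A sample in $S_\omega$ has $H_i\ge\omega$, and so does the sample retained in its interval. Round $\omega$ down to a value used in Step 3. By (2.1), this gives a shot whose boundary point is not $i$-slack and lies within $\rho_i(y)+4/k$ of $y$ in the maximum norm. Lemma 4.2 yields
$$
\operatorname{dist}(y,G)\le3\sqrt3\,\big(\rho_1(y)+\rho_2(y)+\rho_3(y)+4/k\big). \tag{4.1}
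$$
If one of the three required samples does not exist, (4.1) is trivial.

Now fix $\omega$ and add another independent uniform sample $\alpha_0$. For each sample in $S_\omega$, take its distance to the nearest other sample in $S_\omega$, or $2$ if there is none. These numbers sum to at most $4$, because each gap is used at most twice. By exchangeability,
$$\tfrac12\int_{S_\omega}\mathbb E\rho_i\,d\alpha\le\frac4{M+1}.$$
Integrating over $\omega$ and using (2.2) and (4.1), we obtain
$$\mathbb E\,\mathrm{IGD}(G)\le C\Big(\frac1k+\frac1{AM}\Big).$$
It remains to take $k=\lceil2C/\epsilon\rceil$ and $M=\lceil2C/(\epsilon A)\rceil$. □

## 5. Lower Bounds

Put $d=p-2$, and write the points of $[0,1]^{p-1}$ as $(s,b)$ with $s\in[0,1]^d$.

### 5.1. Prescribing the Pareto front

A *profile* is a $1$-Lipschitz function $\varphi:[0,1]^{p-1}\to[0,1]$ that is strictly decreasing in each $s_i$ and nonincreasing in $b$. An MOP *has profile* $\varphi$ if $U=\operatorname{graph}\varphi+\mathbb R^p_\geqq$. Its front is then the graph of $\varphi$ over
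$$
P_\varphi=\{(s,b):\varphi(s,b')>\varphi(s,b)\text{ for all }0\le b'<b\}.
$$
The area of a Borel part of this graph is between $1$ and $\sqrt2$ times the volume of its projection.

A *piecewise linear scheme* for a function $h:[0,1]^d\to[0,1]$ is a list of affine functions $a_1,\dots,a_{K+1}$ such that
$$
u_\ell(s)=\max\{0,a_\ell(s,u_1(s),\dots,u_{\ell-1}(s))\}\quad(1\le\ell\le K),\qquad h(s)=a_{K+1}(s,u(s)).
$$
A maximum or minimum of two quantities, or an absolute value, takes one step of a scheme. Let the integer $B\ge1$ bound the absolute values of all coefficients, including constant terms. Put $\lambda=1/(4B+1)$ and
$$
f_p(s,b,u)=\frac1{2d}\Big(\sum_{i=1}^d(1-s_i)+\sum_{\ell=1}^K\lambda^\ell u_\ell+\lambda^{K+1}(1-b)\Big).
$$
Consider the linear MOP
$$
\begin{cases}
\text{minimize}&(s,\ b,\ f_p(s,b,u))\\
\text{subject to}&u_\ell\ge a_\ell(s,u_1,\dots,u_{\ell-1}),\quad \ell=1,\dots,K,\\
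&b\le a_{K+1}(s,u),\quad f_p(s,b,u)\le1,\\
&(s,b)\in[0,1]^{p-1},\quad u\geqq0 .
\end{cases} \tag{5.1}
$$
Its feasible set is bounded, and its objective values lie in $[0,1]$.

**Lemma 5.1.** *Problem (5.1) has the profile $\varphi(s,b)=f_p(s,\min\{b,h(s)\},u(s))$, and $P_\varphi=\{(s,b):0\le b\le h(s)\}$.*

*Proof.* Let $L_\ell=B(B+1)^{\ell-1}$. By induction, $u_\ell(\cdot)$ is $L_\ell$-Lipschitz for the $1$-norm and is at most $(d+1)L_\ell$. Similarly, $h$ is $L_{K+1}$-Lipschitz.

Since $\sum_{\ell\ge1}\lambda^\ell L_\ell=1/3$, the difference quotients of $\varphi$ in each $s_i$ lie in $[-2/(3d),-1/(3d)]$. Those in $b$ lie in $[-1/10,0]$. Moreover,
$$0\le\varphi\le\frac{d+(d+1)/3+1/5}{2d}\le1 .$$
Thus $\varphi$ is a profile, and $P_\varphi$ is as stated.

The point $(s,\min\{b,h(s)\},u(s))$ is feasible, so $\operatorname{graph}\varphi\subseteq U$. Conversely, take a feasible $(s,b,u)$ and put $\delta_\ell=u_\ell-u_\ell(s)$. The constraints give $\delta_\ell\ge-B\sum_{j<\ell}|\delta_j|$, and hence
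$$
\delta_\ell\ge|\delta_\ell|-2B\sum_{j<\ell}|\delta_j| .
$$
They also give $b-\min\{b,h(s)\}\le B\sum_{j\le K}|\delta_j|$. Since $\sum_{i\ge1}\lambda^i=1/(4B)$,
$$
2d\big(f_p(s,b,u)-\varphi(s,b)\big)\ge\sum_{j=1}^K\lambda^j|\delta_j|\Big(1-2B\sum_{i\ge1}\lambda^i\Big)\ge0 .
$$
Therefore $\mathcal Y\subseteq\operatorname{graph}\varphi+\mathbb R^p_\geqq$. □

### 5.2. Two families of problems

Fix $0<A\le1/4$ and positive integers $k,m$. Divide $[0,1]^d$ into $k^d$ equal cubes $Q$. Let $Q'$ be the concentric cube of half the side length, and cut it along $s_1$ into $m$ equal open slices.

Each family below has $n$ *cells*. A cell lies above one cube $Q$ and contains a *core*. A *site* is a cell together with one of the $m$ slices of its cube. Every set $S$ of sites defines an MOP with a profile $\varphi_S$.

**The linear family.** The cells are $Q\times[0,1]$, with cores $Q'\times[1/2,1]$. Thus $n=k^{p-2}$. If the slice of the site $\sigma$ has centre $o$ and half-widths $r_i$, put
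$$
\chi_\sigma(s)=\max\Big\{0,\min\Big\{1,\ 2-2\max_i\frac{|s_i-o_i|}{r_i}\Big\}\Big\}.
$$
This function is positive exactly on the slice and equals one on a fraction $2^{-d}$ of it. Apply Lemma 5.1 to
$$h_S=A+(1-A)\sum_{\sigma\in S}\chi_\sigma .$$
We use one scheme that computes all the $\chi_\sigma$, and one bound $B$. Then only $a_{K+1}$ depends on $S$.

**The smooth family.** The cells are $Q\times(j/k,(j+1)/k]$ for $0\le j<k$, with cores $Q'\times[(j+\frac14)/k,(j+\frac12)/k]$. Thus $n=k^{p-1}$.

For each site choose a $C^\infty$ function $\mathbb R^d\to[0,1]$ that is positive exactly on its slice. Let $\chi_j$ be the sum of these functions over the sites of $S$ in layer $j$. For $a<1$, let $T_a$ be a $C^\infty$ function that is zero on $(-\infty,a]$, one on $[1,\infty)$, and strictly increasing in between. Define
$$
\psi_j(s,\tau)=1-\big(1-T_{1-A}(\tau)\big)\big(1-\tfrac12T_0(\tau)\chi_j(s)\big),
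$$
$$
\varphi_S(s,b)=1-\frac1{2d}\sum_{i=1}^ds_i-\eta\sum_{j=0}^{k-1}\psi_j(s,kb-j).
$$
Fix $\eta>0$ so small that $\varphi_S$ is a profile for every $S$. The MOP is to minimize $(s,b,\varphi_S(s,b))$ over $[0,1]^{p-1}$.

The function $\psi_j(s,\cdot)$ is zero for $\tau\le0$ and one for $\tau\ge1$. If $\chi_j(s)>0$, it increases strictly on $[0,1]$. Otherwise it is zero up to $1-A$ and increases strictly on $[1-A,1]$. Hence a point of layer $j$ belongs to $P_{\varphi_S}$ exactly when
$$\chi_j(s)>0\quad\text{or}\quad kb-j>1-A. \tag{5.2}$$
The bands $kb-j>1-A$ prevent a call in one layer from revealing the layers below it.

Write $P_S=P_{\varphi_S}$ and $\gamma=4^{-d-1}$. Lemma 5.1 and (5.2) give the following properties for both families.

- **(P1)** $A\le\operatorname{vol}(P_S)\le A+|S|/(mn)$.
- **(P2)** If a cell has no site in $S$, its core is at distance at least $1/(4k)$ from $P_S$.
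- **(P3)** If a cell has $\nu$ sites in $S$, its core meets $P_S$ in volume at least $\gamma\nu/(mn)$.

**Lemma 5.2.** *In either family, the answer to a call can be determined by at most two questions of the form "is $\sigma\in S$?".*

*Proof.* In both families $\varphi_S=\varphi_\emptyset-\sum_{\sigma\in S}\zeta_\sigma$, where the functions $\zeta_\sigma\ge0$ are continuous and independent of $S$. The relatively open sets $O_\sigma=\{\zeta_\sigma>0\}$ are pairwise disjoint. Indeed, $O_\sigma$ is the slice times $(A,1]$ in the linear family, and the slice times $(j/k,(j+1)/k)$ in the smooth family.

With $\bar y=(\min\{y_i,1\})_{i<p}$, the set $U$ of the problem $S$ is
$$U_S=\{y:\ y_1,\dots,y_{p-1}\ge0,\ y_p\ge\varphi_S(\bar y)\}.$$
Put $y(t)=a+t\beta$. Let $t_1\le t_S\le t_0$ be the optimal values for the set of all sites, for $S$, and for $\emptyset$, with $+\infty$ denoting infeasibility.

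If $t_1=t_0$, then $t_S$ is known. Otherwise $\bar y(t)\in\bigcup_\sigma O_\sigma$ for all $t\in[t_1,t_0)$. By connectedness, this curve stays in a single $O_\sigma$, which does not depend on $S$. Then $t_S=t_1$ if $\sigma\in S$, and $t_S=t_0$ if $\sigma\notin S$. One question therefore determines $t_S$.

If $t_S$ is finite, put $(s,b)=\bar y(t_S)$. The returned point is $(s,b',\varphi_S(s,b))$, where $b'$ is the least number in $[0,b]$ with $\varphi_S(s,b')=\varphi_S(s,b)$. In the linear family, $b'=\min\{b,h_S(s)\}$. In the smooth family, $b'=b$ if $b=0$ or (5.2) holds, and $b'=j/k$ otherwise. In both cases, the answer depends only on the site, if any, whose cell contains $(s,b)$ and whose slice contains $s$. □

### 5.3. Proof of the lower bounds in Theorem 2.1

Say that $G$ *marks* a cell if, for some $z\in G$, the point $(z_1,\dots,z_{p-1})$ is at distance less than $1/(8k)$ from its core. If a marked cell has no site in $S$, then (P2) gives
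$$E(G)\ge\frac1{8k}. \tag{5.3}$$
If the unmarked cells have $\nu$ sites in $S$ altogether, then (P3) gives
$$\mathrm{IGD}(G)\ge\frac{\gamma\nu}{8\sqrt2\,kmn\operatorname{vol}(P_S)} . \tag{5.4}$$

*Parts (i) and (ii).* Use the smooth family for (i) and the linear family for (ii). Let $m=\lceil1/A\rceil$, and let $k$ be the least positive integer for which $n\ge16NA$.

Choose $S$ at random, independently in the cells. With probability $1/2$ a cell is *empty*, and otherwise it contributes one uniformly chosen site. By (P1), $A\le\operatorname{vol}(P_S)\le2A$. Let $W$ count the cells that are marked and empty, or unmarked and nonempty. Since $mA\le2$, (5.3) and (5.4) imply
$$E(G)\ge\frac{cW}{kn}. \tag{5.5}$$

Fix the random choices of the method. By Lemma 5.2, its output is determined by at most $2N$ adaptive membership questions. Call a cell *undecided* if at most $m/2$ of its sites were asked about and all answers were negative.

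At most $4N/m\le n/4$ cells receive more than $m/2$ questions, and the expected number of empty cells is $n/2$. So the expected number of undecided cells is at least $n/4$.

Condition on all the answers. If a fraction $x\le1/2$ of the sites of an undecided cell was asked about, the cell is nonempty with probability
$$\frac{1-x}{2-x}\in[1/3,1/2].$$
Whether or not it is marked, it is counted by $W$ with probability at least $1/3$. Thus $\mathbb EW\ge n/12$.

Averaging also over the choices of the method, we find from (5.5) a fixed $S$ with $\mathbb E\,E(G)\ge c/k$. This is at least $c\min\{1,(NA)^{-1/(p-1)}\}$ for the smooth family and $c\min\{1,(NA)^{-1/(p-2)}\}$ for the linear family.

For the remaining term in (ii), apply Lemma 5.1 with $h\equiv1$. The front projects onto the whole unit cube. Any $N$ balls of radius $\frac12(2N)^{-1/(p-1)}$ cover at most half of this cube. Hence
$$\mathrm{IGD}(G)\ge cN^{-1/(p-1)}\quad\text{whenever }|G|\le N. \tag{5.6}$$

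*Part (iii).* Use the linear family with $A=1/4$, $k=1$ and $m=4N$. Run the method on the problem $\emptyset$, and let $S$ consist of the sites never asked about. Then $|S|\ge m/2$, and the method has the same output on $S$ as on $\emptyset$. If the only cell is marked, (5.3) gives error at least $1/8$ on $\emptyset$. Otherwise (5.4) gives error at least $\gamma/(16\sqrt2)$ on $S$. This completes the proof of Theorem 2.1. □

**Note:** In the smooth family, all derivatives of $\zeta_\sigma$ vanish outside $O_\sigma$. One membership question thus determines all derivatives of $F$ at a point. The lower bound in (i) is therefore unchanged if any call may instead be an evaluation of $F$ and all its derivatives.

## 6. Explicitly Given Linear Programs

We now allow an algorithm to read the whole problem. The input of the problem REP consists of rational numbers $\epsilon,A\in(0,1)$ and a rational linear program with three objectives and a bounded feasible set. It is promised that $\mathcal Y\subseteq[0,1]^3$ and $\mathcal H(\mathcal Y_N)\ge A$. The task is to list a set $G$ with $E(G)\le\epsilon$. Let $L$ be the bit length of the input. Randomized algorithms must succeed with probability at least $2/3$.

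The randomized strong exponential time hypothesis (SETH, see [9]) states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $n$ variables has no randomized algorithm with running time $O(2^{(1-\delta)n})$. We write prP and prBPP for the promise versions of P and BPP, and we use two known facts.

- **(F1)** If a deterministic polynomial-time algorithm distinguishes Boolean circuits that accept no input from circuits that accept at least half of their inputs, then prBPP = prP [1].
- **(F2)** If prBPP = prP, then an accepted input of any circuit that accepts at least a fraction $\delta$ of its inputs can be found deterministically, in time polynomial in its size and $1/\delta$ [5].

**Lemma 6.1.** *Given a Boolean circuit and a rational $A\in(0,1/4]$, one can construct in polynomial time a three-objective program (5.1) with front area at least $A$ and the following property. Let $\sigma$ be the fraction of accepted inputs, let $0<\epsilon\le1/50$, and let $E(G)\le\epsilon$. If $\sigma=0$, then no $z\in G$ has $z_2>1/2$. If $\sigma\ge50\epsilon A$, then some $z\in G$ has $z_2>1/2$.*

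*Proof.* Let the circuit have $n$ inputs. For $s\in[0,1]$, put
$$w_0=2s-1,\qquad w_\ell=2|w_{\ell-1}|-1\quad(1\le\ell\le n),\qquad \mu=1-|w_n| .$$
On each dyadic interval $I$ of length $2^{-n}$, the function $w_\ell$ is affine with slope $\pm2^{\ell+1}$, and $w_n$ maps $I$ onto $[-1,1]$. The signs of $w_0,\dots,w_{n-1}$ are constant inside $I$, and each sign pattern belongs to exactly one interval. These statements follow by induction on $n$.

In particular, $\mu=2^{n+1}\operatorname{dist}(s,\partial I)$ and $|w_\ell|\ge2^{-n}\mu$ for $\ell<n$. Therefore
$$x_\ell=\min\{\mu,\max\{0,2^nw_{\ell-1}\}\},\qquad \ell=1,\dots,n,$$
equals $\mu$ if $w_{\ell-1}>0$, and equals $0$ otherwise.

Evaluate the circuit on these values, using $\min$, $\max$ and $x\mapsto\mu-x$ for AND, OR and NOT. Let $\chi$ be the minimum of one and twice the output. Then $\chi=0$ on the intervals of rejected inputs, and $\chi=1$ on the middle half of each remaining interval.

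Apply Lemma 5.1 to $h=A+(1-A)\chi$. The scheme, and hence (5.1), has polynomial bit length. The front has area between $A$ and $\sqrt2(A+\sigma)$.

If $\sigma=0$, the front lies in $\{y_2\le1/4\}$, which proves the first claim. If $\sigma\ge50\epsilon A$ and all $z\in G$ have $z_2\le1/2$, then
$$
\mathrm{IGD}(G)\ge\frac{(\sigma/2)\int_{1/2}^1(b-\frac12)\,db}{\sqrt2(A+\sigma)}=\frac{\sigma}{16\sqrt2(A+\sigma)}\ge\frac{25\epsilon}{16\sqrt2}>\epsilon .
$$
This proves the second claim. □

**Theorem 6.1.** *(i) REP has a randomized algorithm with running time $\operatorname{poly}(L)\big((\epsilon A)^{-1}+\epsilon^{-2}\big)$.*

*(ii) Some inputs require $c\epsilon^{-2}$ output points. Under randomized SETH, REP has no randomized algorithm with running time $\operatorname{poly}(L)(\epsilon A)^{-(1-\delta)}$ for any $\delta\in(0,1)$. For each fixed rational $\theta\in[0,1]$, this remains true on the inputs with*
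$$\epsilon=2^{-\lfloor\theta n\rfloor}/50,\qquad A=2^{\lfloor\theta n\rfloor-n}/4,\qquad n=1,2,\dots$$

*(iii) REP with $\epsilon=1/50$ and $A=1/4$ has a deterministic polynomial-time algorithm if and only if prBPP = prP. In that case, the general problem REP can be solved deterministically in time $\operatorname{poly}(L,1/\epsilon,1/A)$.*

*Proof.* A call amounts to at most four linear programs. Also, $\mathcal Y_N$ is a union of faces of $\mathcal Y$, and each face of $\mathcal Y$ is the image of a face of $\mathcal X$. Thus $P$ is a union of at most $2^L$ convex polygons, possibly degenerate.

(i) Run Algorithm 4.2 with each sample rounded down to a multiple of $2^{-r}$. Each $S_\omega$ is a union of at most $2^L$ closed intervals. For fixed $\omega$, rounding moves some sample out of $S_\omega$ with probability at most $M2^{L-r}$. Otherwise it increases $\rho_i$ by at most $2^{-r}$.

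By (4.1), the bound on the expected IGD increases by at most $CM2^{L-r}$. We can therefore make it at most $\epsilon/3$ with $k=O(1/\epsilon)$, $M=O(1/(\epsilon A))$ and $r=O(L)$. Every call then has polynomial bit length, and Markov's inequality gives the success probability.

(ii) The output bound follows from (5.6). A satisfiable formula on $n$ variables has $\sigma\ge2^{-n}\ge50\epsilon A$ for the stated parameters, and $(\epsilon A)^{-1}=200\cdot2^n$. By Lemma 6.1, the supposed algorithm would decide $k$-SAT in time $2^{(1-\delta)n}\operatorname{poly}(n)$ for every fixed $k$. This contradicts randomized SETH.

(iii) For these parameters, $50\epsilon A=1/4$. A deterministic polynomial-time algorithm thus gives prBPP = prP, by Lemma 6.1 and (F1).

Conversely, assume prBPP = prP, and consider arbitrary $\epsilon$ and $A$. Let $c_0>0$ be a small rational constant and put $\delta=c_0\epsilon A$. Divide $[-1,1]^2$ into $O(\epsilon^{-2})$ dyadic squares of side at most $c_0\epsilon$. In each square, place a regular grid with $2^r\times2^r$ points.

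The boundary of a convex polygon meets $O(2^r)$ of the small grid squares. Hence the fraction of grid points in $P$ differs from the density of $P$ in the square by $O(2^{L-r})$. This is at most $\delta$ for some $r=O(L)$.

A circuit of polynomial size can test whether a grid point lies in $P$, by shooting at it. By (F2), we find a Pareto point over every square in which $P$ has density at least $2\delta$. Output the points that pass the test, together with one arbitrary Pareto point. The part of $P$ in squares of smaller density has volume at most $8\delta$. By (2.2),
$$E(G)\le C(c_0\epsilon+\delta/A)\le\epsilon$$
when $c_0$ is small enough. □

**Note:** Lemma 6.1 uses closeness to the front only to bound $z_2$ from above. Theorem 6.1 therefore also holds if $\operatorname{dist}(z,\mathcal Y_N)$ in the definition of $E$ is replaced by the modified distance $\inf_{y\in\mathcal Y_N}\|\max\{z-y,0\}\|$ of [10].

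## 7. Conclusions

We have determined, up to constants depending on $p\ge3$, how well $N$ cone subproblems can represent a Pareto front in $[0,1]^p$ of area at least $A\le1/4$. With exact solves, nondominated tie-breaking and a shifted apex, the random directions of [11] attain the best possible order. Convexity permits a better order, which Algorithms 4.1 and 4.2 attain. No deterministic choice of subproblems has a worst-case error that tends to zero. Even for explicit three-objective linear programs, a deterministic polynomial-time substitute would imply P = BPP.

These are worst-case results, and they do not contradict the benchmark experiments in [11]. The hard problems have very large trade-off ratios, and our IGD ignores parts of a front that have zero area. The optimal rates under a bound on the trade-offs, and the dependence of the constants on $p$, are not determined here.

## References

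[1] H. Buhrman and L. Fortnow, One-sided versus two-sided error in probabilistic computation, In *Proceedings of STACS*, (1999), 100–109.

[2] I. Das and J.E. Dennis, Normal-boundary intersection: A new method for generating the Pareto surface in nonlinear multicriteria optimization problems, *SIAM J. Optim.*, **8** (1998), 631–657.

[3] J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, The complexity of computing KKT solutions of quadratic programs, In *Proceedings of STOC*, 2024.

[4] D. Ghosh and D. Chakraborty, A new nondominated set generating method for multi-criteria optimization problems, *Oper. Res. Lett.*, **42** (2014), 514–521.

[5] O. Goldreich, In a world of P = BPP, In *Studies in Complexity and Cryptography*, LNCS 6650, Springer, (2011), 191–232.

[6] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Springer, 2000.

[7] L. Györfi, M. Kohler, A. Krzyżak and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Springer, 2002.

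[8] A. Herzel, C. Bazgan, S. Ruzika, C. Thielen and D. Vanderpooten, One-exact approximate Pareto sets, arXiv:1908.10561.

[9] R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, *J. Comput. System Sci.*, **62** (2001), 367–375.

[10] H. Ishibuchi, H. Masuda, Y. Tanigaki and Y. Nojima, Modified distance calculation in generational distance and inverted generational distance, In *Proceedings of EMO*, (2015), 110–125.

[11] Jauny, D. Ghosh and A. Upadhayay, A Newton-type globally convergent interior-point method to solve multi-objective optimization problems, *J. Comput. Math.*, **42** (2024), 24–48.

[12] C.H. Papadimitriou and M. Yannakakis, On the approximability of trade-offs and optimal access of web sources, In *Proceedings of FOCS*, (2000), 86–92.

[13] A. Pascoletti and P. Serafini, Scalarizing vector optimization problems, *J. Optim. Theory Appl.*, **42** (1984), 499–524.

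[14] S. Sayın, A procedure to find discrete representations of the efficient set with specified coverage errors, *Oper. Res.*, **51** (2003), 427–436.

[15] O. Schütze, X. Esquivel, A. Lara and C.A. Coello Coello, Using the averaged Hausdorff distance as a performance measure in evolutionary multiobjective optimization, *IEEE Trans. Evol. Comput.*, **16** (2012), 504–522.

[16] L. Shao and M. Ehrgott, Discrete representation of non-dominated sets in multi-objective linear programming, *European J. Oper. Res.*, **255** (2016), 687–698.

[17] R.E. Steuer and E.U. Choo, An interactive weighted Tchebycheff procedure for multiple objective programming, *Math. Program.*, **26** (1983), 326–344.

[18] N. Sugishita and M. Carvalho, Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable, arXiv:2510.21126.

[19] M. Telgarsky, Benefits of depth in neural networks, In *Proceedings of COLT*, 2016.

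[20] Q. Zhang, Optimal scalarizations for sublinear hypervolume regret, In *Advances in Neural Information Processing Systems*, 2024; arXiv:2307.03288.
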